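# An exact characterization of the entropies of versatile shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Versatile shifts were introduced to simulate automata in real time with recurrent neural networks. They differ from Moore's generalized shifts in that a substitution may change the length of the word it rewrites. We ask what this freedom does to topological entropy, which Jeandel proved computable for one-tape Turing machines. We first show that the entropies of versatile shifts are exactly the nonnegative upper semicomputable real numbers, even when the alphabet is binary and no substitution lengthens the word. We then show that the entropy is computable for versatile shifts that are injective, and for those in which no substitution shortens the word. The same methods prove that two-tape Turing machines, and the Brin–Thompson groups $dV$ with $d\ge3$, realize exactly the nonnegative upper semicomputable entropies, whereas entropy is computable on $2V$. The two-tape result answers a question of Jeandel. We present two examples: i) a three-state machine with entropy $1/5$ and no horseshoe of positive rate, and ii) a three-state, two-symbol reversible Turing machine whose entropy is the logarithm of a transcendental number, which disproves a conjecture of Jeandel.

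## 1. Introduction

When a symbolic machine is represented as a dynamical system, its description is finite but its long-term behavior may be out of reach of any algorithm. Moore (1990, 1991) made this precise with the generalized shift (GS), which rewrites a window of a bi-infinite sequence symbol by symbol and then shifts the sequence. Carmantini, beim Graben, Desroches and Rodrigues (2017) allowed the window to be replaced by a word of any length. They mapped the resulting versatile shift (VS) to a nonlinear dynamical automaton (NDA) on the unit square, and the NDA to a recurrent artificial neural network (R-ANN). Their motive was real-time simulation, since GSs are already Turing universal. This leaves open whether the change of length affects what can be computed *about* the dynamics.

Topological entropy is a natural test. For the R-ANN it measures the growth in the number of activation sequences of the layer that selects the symbolic operations. Entropy cannot be approximated algorithmically for continuous piecewise affine maps in dimension four (Koiran, 2001), nor for Turing machines (TMs) with two tapes (Delvenne and Blondel, 2004). For reversible one-tape TMs its positivity is undecidable (Gajardo et al., 2015), although sufficient conditions are known (Bruera et al., 2024). Nevertheless, Jeandel (2014) proved by crossing sequences that the entropy of a one-tape TM can be computed to any precision. In the preprint of that paper he asked whether a two-tape TM can have a noncomputable number as its entropy. He also conjectured that the entropies of one-tape TMs are those of subshifts of finite type.

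A second line of work determines all entropies in a class of systems. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. The nonnegative numbers of this kind are the entropies of multidimensional subshifts of finite type (Hochman and Meyerovitch, 2010) and of one-dimensional cellular automata (Guillon and Zinoviadis, 2012); see Gangloff et al. (2019) for general computable systems. These constructions have infinitely many cells working in parallel. A VS has one head, and the known undecidability proofs for approximating the entropy of TMs need a second tape.

In this work we first show that VSs realize exactly the nonnegative upper semicomputable entropies (Theorem 1). One deleting rule, in a machine whose other rules preserve length, is enough. We borrow from Hochman and Meyerovitch the idea of controlling entropy through the frequency of free choices, and we control that frequency through the mean running time of a binary counter. We then extend Jeandel's theorem to all VSs that are injective or never shorten the word (Theorem 2), by adapting the horseshoe argument of Katok (1980). Noncomputable entropy therefore requires both a shortening rule and a failure of injectivity.

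Two examples illustrate the results. The first shows the counter mechanism in six rules. The second shows that transcendental growth rates already occur for one-tape TMs.

## 2. Methods

We first describe VSs as machines with two stacks and express their entropy by counting rule sequences. We then derive an entropy formula for machines driven by a binary counter, and show how to program the quantity in that formula. Finally, we develop the lower bounds used for computability. Logarithms are in base 2.

### 2.1. Stack Machines and Their Entropy

#### 2.1.1. From Versatile Shifts to Stack Machines

A *$d$-stack machine* $M$ has a finite state set $Q$, a finite alphabet $A$ with $|A|\ge2$, and finitely many rules
$$(q;u_1,\dots,u_d)\to(q';v_1,\dots,v_d),\qquad u_i,v_i\in A^*.$$
Its configurations form the compact space $Q\times(A^{\mathbb N})^d$, with stacks written top first. The rule applies on the cylinder of configurations that have state $q$ and whose $i$-th stack begins with $u_i$ for every $i$. It changes the state to $q'$ and replaces each $u_i$ by $v_i$. The left-hand cylinders of the rules must be pairwise disjoint. A configuration to which no rule applies is *stopped*, and $M$ fixes it.

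The machine is *reversible* if its right-hand cylinders are also pairwise disjoint. A rule *shortens* or *lengthens* if $\sum_i(|v_i|-|u_i|)$ is negative or positive, respectively.

A VS acts on dotted sequences $\alpha.\beta$. It replaces the dotted word in a fixed window, the Domain of Dependence, by another dotted word, and then moves the dot by an amount determined by the old word. By widening the window we can absorb the movement into the substitution, without altering the change in length. Thus a VS is a one-state machine whose two stacks are the reversed $\alpha$ and $\beta$, with one rule for each content of the window. It is injective exactly when this machine is reversible. GSs are the VSs whose rules all preserve length.

For $d=2$ we display a configuration on one line, with the first stack reversed, then the state, then the second stack. For instance, $1\,\mathsf c\to\mathsf c\,0$ pops a $1$ on the left and pushes a $0$ on the right.

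The Brin–Thompson group $dV$ consists of the bijections given by one-state binary $d$-stack machines with no stopped configuration (Brin, 2004). In particular, $2V$ is the group of bijective binary VSs; see Belk and Bleak (2017) and Salo (2026) for its relation to reversible TMs. We regard TMs as dynamical systems in the moving-tape model (Kůrka, 1997), so each tape is a pair of stacks.

#### 2.1.2. Traces

A *trace* of length $n$ is the sequence of rules applied in $n$ consecutive steps, none of them from a stopped configuration. Let $p(n)$ be the number of such traces, with $p(0)=1$.

By induction on $n$, every trace has an *effect* $(q;u_1,\dots,u_d)\to(q';v_1,\dots,v_d)$. The configurations following the trace form the left-hand cylinder, and $M^n$ acts on them by this prefix replacement. The word $u_i$ is the part of the initial stack $i$ that is inspected. Let $\rho$ bound the lengths of the words in the rules, and let $S_i(t)$ be the change in height of stack $i$ after $t$ steps. Then
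$$|u_i|\le \rho-\min_{0\le t\le n}S_i(t),\qquad |v_i|=|u_i|+S_i(n).\tag{1}$$

The next formula is due to Oprocha (2006) in the case of TMs.

**Lemma 1.** *The topological entropy of a $d$-stack machine is*
$$h(M)=\lim_{n\to\infty}\frac1n\log\max\{1,p(n)\}=\inf_{n\ge1}\frac1n\log\max\{1,p(n)\}.$$
*In particular, it is upper semicomputable.*

*Proof.* Subwords of traces are traces, so $p$ is submultiplicative and the limit equals the infimum. Partition the configurations by the state and the top $K\ge\rho$ symbols of each stack. There are at least $p(n)$ itineraries of length $n$ for this partition. Conversely, an itinerary is determined by the initial state, the trace followed until time $n$ or until stopping, and the $K$ symbols lying under each $u_i$. There are therefore at most $|Q||A|^{dK}\sum_{t\le n}p(t)$ itineraries. Both bounds give the stated rate, and the partitions become arbitrarily fine as $K$ grows. Finally, $p$ is computable. ∎

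Every two-stack machine yields a binary VS with the same entropy. Encode the elements of $A\cup Q$ by distinct binary words of equal length, and put the code of the state on top of the first stack. Let the VS act as the identity where no encoded rule applies. Whether rules can follow one another depends only on prefix comparisons, which the code preserves, so the encoded rules have the same traces. If no rule of the machine lengthens, no substitution of the VS does.

### 2.2. Clocked Machines

We identify a nonnegative integer $x$ with its binary expansion, least significant digit first, padded with zeros. Let $\kappa(x)$ be the number of ones with which this expansion begins. It is the length of the carry when $x$ is incremented.

**Lemma 2.**

1. *Among any $2^K$ consecutive nonnegative integers, exactly $2^{K-k-1}$ have $\kappa=k$ for each $k<K$, and exactly one has $\kappa\ge K$.*
2. *As $x$ ranges over $0\le x<2^n$, the sequence $\kappa(x),\dots,\kappa(x+n-1)$ takes $O(n^2)$ values.*

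*Proof.* The first part follows by listing the residues modulo $2^K$. For the second, choose $K$ with $n\le2^K<2n$. The residue of $x$ modulo $2^K$ determines the positions and values of all terms smaller than $K$. At most one term remains, and it is at most $n+1$. ∎

Consider a two-stack machine whose rules read and write at most one symbol on each stack. Suppose it has a distinguished state $\mathsf s$, and that its alphabet contains the digits $0,1$ and a set $B$ of $2^m$ input symbols, with $m\ge1$. We call it *clocked*, with cycle lengths $T(k)\ge1$, if the following conditions hold.

- **(C1)** For $b\in B$ and all $x,y$, the configuration $(\mathsf s,1^k0x,by)$ reaches $(\mathsf s,0^k1x,y)$ in $T(k)$ steps. The trace of this *cycle* depends only on $k$ and $b$, and its first rule determines $b$.
- **(C2)** Every trace that starts in state $\mathsf s$ is followed by some configuration in $\{\mathsf s\}\times\{0,1\}^{\mathbb N}\times B^{\mathbb N}$.
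- **(C3)** The number of traces of length $n$ that use no rule with source state $\mathsf s$ is bounded by a polynomial in $n$.

Each cycle increments a counter and discards one input symbol. Condition (C3) controls configurations that start in the middle of a cycle, possibly with meaningless stack contents.

**Proposition 3.** *A clocked machine has entropy $m/\tau$, where*
$$\tau=\sum_{k\ge0}2^{-k-1}T(k)$$
*and $m/\infty=0$.*

*Proof.* Put $\tau_K=\sum_{k<K}2^{-k-1}T(k)$ for $K\ge1$. Start with the counter at zero. By Lemma 2, the first $2^K-1$ cycles take exactly $2^K\tau_K$ steps. Different inputs give different traces, so
$$p(2^K\tau_K)\ge 2^{m(2^K-1)}.$$
Letting $K\to\infty$ gives $h(M)\ge m/\tau$.

For the upper bound, fix $K$ and consider a trace of length $n$ starting in state $\mathsf s$. It inspects at most $n$ symbols of the first stack. By (C2), we may therefore assume that this stack holds an integer $x<2^n$ and that the second stack lies in $B^{\mathbb N}$.

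Any $2^K$ consecutive cycles take at least $2^K\tau_K$ steps, so the trace begins at most $n/\tau_K+2^K$ cycles. It is determined by that many input symbols together with $\kappa(x),\dots,\kappa(x+n-1)$. The number of such traces is thus
$$O(n^2)\,2^{m(n/\tau_K+2^K)}.$$
An arbitrary trace consists of a trace counted in (C3) followed by one that starts in $\mathsf s$, either part being possibly empty. Hence $h(M)\le m/\tau_K$ for every $K$. ∎

### 2.3. Programming the Mean Cycle Length

A carry of length $k$ occurs with frequency $2^{-k-1}$. We can use the $k$ cells it crosses to run a program for $k$ steps, and then let the program order a delay that is exponential in $k$. The cost of running the program will be independent of the program, which makes exact control of $\tau$ possible.

#### 2.3.1. Counter Programs

A *counter program* has counters numbered $1,\dots,r$, initially zero, and a finite list of instructions of three kinds:

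- increment a counter and jump;
- test a counter, decrement it if it is positive, and branch on the outcome;
- *emit* and jump, leaving all counters unchanged.

It never halts. Let $E$ be the set of times $t\ge0$ at which an emit instruction is executed. For $t\in E$, let $e_t\le t$ be the value of counter 1 at that time. The *weight* of the program is
$$\theta=\sum_{t\in E}2^{-e_t}\in[0,\infty].$$

**Lemma 4.** *From an algorithm for a nondecreasing sequence of nonnegative rationals $\theta_i$, one can construct a counter program of weight $\sup_i\theta_i$.*

*Proof.* Counter programs can compute every computable function (Minsky, 1967). Our program maintains the weight $D$ emitted so far. At stage $i$ it sets counter 1 to $i$, emits $\lfloor2^i(\theta_i-D)\rfloor$ times, and updates $D$. After this stage, $\theta_i-2^{-i}<D\le\theta_i$. ∎

#### 2.3.2. The Five Phases of a Cycle

Fix a counter program and an integer $m\ge1$. The alphabet of our machine is the disjoint union of the digits $0,1$, the barred digits $\bar0,\bar1$, a marker $\#$, a set $B$ of size $2^m$, and the *work symbols*.

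A work symbol has tracks numbered $0,\dots,r$, each marked or unmarked. The symbol with no marks is $\varnothing$. In a block of work symbols, the value of counter $i$ is stored by marking that many leftmost cells on track $i$. Track 0 counts the simulated instructions. The machine has only the rules described below.

*Phase 1: carry.* The rules are
$$\mathsf s\,b\to\mathsf c\,\#\quad(b\in B),\qquad 1\,\mathsf c\to\mathsf c\,\varnothing,\qquad 0\,\mathsf c\to1\,\mathsf R_0,$$
where $\mathsf R_0$ is the first state of Phase 2. In $k+2$ steps they turn $\cdots0\,1^k\,\mathsf s\,b\cdots$ into $\cdots1\,\mathsf R_0\,\varnothing^k\,\#\cdots$.

*Phase 2: simulation.* This phase consists of rounds, each made of a right sweep and a left sweep:
$$\mathsf R\,w\to w'\,\mathsf R',\qquad \mathsf R\,\#\to\mathsf L\,\#,\qquad w\,\mathsf L\to\mathsf L'\,w',\qquad 1\,\mathsf L\to1\,\mathsf R.$$
Here $w,w'$ are work symbols. The letters $\mathsf R,\mathsf R'$ and $\mathsf L,\mathsf L'$ range over two finite families of states, which store the current instruction and the flags needed for the following actions.

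The right sweep marks the first unmarked cell on track 0, if there is one. If the instruction increments counter $i$, it does the same on track $i$. If the instruction tests counter $i$, the left sweep unmarks the first marked cell it meets on track $i$, and records whether there was one.

If the right sweep found an unmarked cell on track 0, the next round executes the next instruction. Otherwise the last rule of the round enters Phase 3 instead, remembering whether the current instruction is an emit.

*Phase 3: conversion.* One more right sweep, with its own states, replaces the work symbols. It writes $\bar0$ if the last instruction was an emit and track 1 of the cell is unmarked. It writes $0$ otherwise. On reaching $\#$, the machine enters state $\mathsf f$ in one step if the instruction was not an emit. If it was an emit, the machine enters state $\mathsf g$ in four steps. These steps leave the stacks unchanged.

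*Phase 4: delay.* The barred digits are repeatedly incremented as a binary counter:
$$\bar1\,\mathsf g\to\mathsf g\,\bar0,\qquad \bar0\,\mathsf g\to\bar1\,\mathsf g',\qquad \mathsf g'\,\bar0\to\bar0\,\mathsf g',\qquad \mathsf g'\,\#\to\mathsf g\,\#.$$

*Phase 5: exit.* When this counter overflows, the bars are removed and the marker is deleted:
$$a\,\mathsf g\to a\,\mathsf f\quad(a\in\{0,1\}),\qquad \mathsf f\,\bar0\to0\,\mathsf f,\qquad \mathsf f\,\#\to\mathsf s.$$

Finally, every sweep in Phases 2 and 3 is *guarded*. Its state also stores the last work symbol read, and the number of times during the sweep that a symbol has differed from its predecessor. We omit all rules that would raise this number above $r+1$. In a correctly formed block each track changes at most once, so the guard never stops a cycle started as in (C1).

All rules preserve length except $\mathsf f\,\#\to\mathsf s$.

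#### 2.3.3. Entropy of the Construction

**Proposition 5.** *If the counter program has weight $\theta$, this machine is clocked and has entropy $m/(18+2\theta)$.*

*Proof.* We first follow a cycle with carry $k$. Phase 2 has rounds numbered $0,\dots,k$, each taking $2k+2$ steps. Round $t<k$ correctly executes the instruction at time $t$, since all counters are then at most $t$. Round $k$ is the first to find track 0 full. If $k\in E$, this round leaves the value $e_k$ on track 1. The conversion takes $k$ steps to reach $\#$.

If $k\notin E$, the block is now $0^k$ and two further steps finish the cycle.

If $k\in E$, the block is $0^{e_k}\bar0^{\,j}$ with $j=k-e_k$. After four steps the barred counter starts from zero and performs $2^j$ increments. An increment with carry $\ell$ takes $2\ell+2$ steps. This also holds for the overflow, with $\ell=j$, if we include Phase 5. The carries sum to $2^j-1$, so these increments take $4\cdot2^j-2$ steps in total.

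In both cases the cycle ends as required by (C1), and
$$T(k)=2(k+1)^2+2(k+1)+2+\begin{cases}4\cdot2^{k-e_k}&k\in E,\\0&k\notin E.\end{cases}$$
Since $\sum_{\ell\ge1}\ell\,2^{-\ell}=2$ and $\sum_{\ell\ge1}\ell^2\,2^{-\ell}=6$, we obtain $\tau=18+2\theta$.

A run from state $\mathsf s$ performs such cycles until it meets a nondigit during a carry, or a symbol outside $B$ in state $\mathsf s$. In either case it stops. All the initial symbols inspected by its trace are therefore of the required kinds, which proves (C2).

For (C3), a trace that uses no rule with source state $\mathsf s$ passes through the phases in increasing order. It suffices to bound polynomially the traces of length at most $n$ within each phase.

- In Phases 1 and 5, a trace repeats one rule, apart from its first and last steps.
- A guarded sweep, complete or partial, reads at most $r+2$ runs of equal symbols. It is determined by its initial state and the symbols and lengths of these runs. This gives polynomially many sweeps, and settles Phase 3.
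- In Phase 2, there are polynomially many choices for the first two sweeps, the first of which may be partial. Once both are finished, the trace has revealed the left boundary $1$, the right boundary $\#$, and everything between them. The rest of the phase inspects only these cells, so it is determined.
- In Phase 4, the part up to the first use of $\mathsf g'\,\#\to\mathsf g\,\#$ consists of at most two runs of a repeated rule and two further steps. Afterwards the machine increments a barred counter. At most $n$ of its digits are inspected, so we may assume that it holds an integer below $2^n$. The remaining trace is determined by its length and its carries, and Lemma 2 applies.

Proposition 3 now gives the entropy. ∎

### 2.4. Horseshoes

For a two-stack machine, a *horseshoe* consists of a state $q$, words $a_1,a_2$, distinct traces $w_1,\dots,w_N$ of a common length $n\ge1$, and words $u_j,v_j$ for $1\le j\le N$. We require that, for all $x,y$, the trace $w_j$ carries
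$$(q,\;a_1x,\;a_2u_jy)\quad\text{to}\quad(q,\;a_1v_jx,\;a_2y).\tag{2}$$
We also allow the version with the two stacks exchanged. The *rate* of the horseshoe is $(\log N)/n$.

Starting with $a_2u_{j_1}\cdots u_{j_\ell}$ on the second stack produces the trace $w_{j_1}\cdots w_{j_\ell}$. Hence the rate is at most $h(M)$. Condition (2) can be checked from the effect of $w_j$, so horseshoes can be enumerated by an algorithm.

The following argument is a symbolic version of Ruelle's (1978) inequality and Katok's (1980) horseshoe construction. The drifts of the stacks play the role of Lyapunov exponents. We use the standard ergodic theorems, for which see Petersen (1983).

**Proposition 6.** *Suppose that a two-stack machine is reversible or has no shortening rule. If $h=h(M)>0$, then it has horseshoes of rate arbitrarily close to $h$.*

*Proof.* Let $X$ be the subshift of bi-infinite rule sequences all of whose finite subwords are traces. It is the decreasing intersection of the subshifts of finite type $X_n$ whose allowed $n$-blocks are the traces of length $n$. Every longer trace is a path in the graph defining $X_n$, so $X_n$ has entropy at least $h$. Entropy passes to decreasing intersections of subshifts (Lind and Marcus, 1995, Section 4.4), and hence $X$ has entropy $h$. Choose an ergodic measure $\mu$ on $X$ with entropy $h$.

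Let $Y$ be the compact space of bi-infinite runs $(z_t)_{t\in\mathbb Z}$ of $M$ without stopped configurations, with shift $\sigma$. By compactness, reading the rules maps $Y$ onto $X$. Thus $\mu$ lifts to an ergodic measure $\nu$ on $Y$.

For $t\in\mathbb Z$, let $S_i(t)$ be the height of stack $i$ at time $t$ relative to time 0. By Birkhoff's theorem there are constants $\lambda_i$ such that, almost surely, $S_i(t)/t\to\lambda_i$ as $t\to\pm\infty$.

*The drifts have opposite signs.* By (1), the effect of the first $n$ steps almost surely satisfies
$$|u_i|\le n\max\{-\lambda_i,0\}+o(n),\qquad |v_i|\le n\max\{\lambda_i,0\}+o(n).$$
A trace of length $n$ is determined by $(q;u_1,u_2)$. Suppose both drifts were nonnegative. Then, for every $\delta>0$, at most $2^{\delta n}$ traces of length $n$ would carry measure tending to one. This contradicts the Shannon–McMillan–Breiman theorem, because $h>0$. After exchanging the stacks if necessary, we have $\lambda_2<0$.

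If no rule shortens, then $\lambda_1+\lambda_2\ge0$, so $\lambda_1>0$. If $M$ is reversible, a trace of length $n$ is also determined by $(q';v_1,v_2)$. The same counting argument then shows that some drift is positive, and again $\lambda_1>0$.

*Choice of a return set.* Almost surely, $S_1$ is bounded below on $t\ge0$ and $S_2$ is bounded below on $t\le0$. We can therefore choose $K$, a state $q$ and words $a_1,a_2$ of length $K$ such that the following conditions define a set $G\subset Y$ of positive measure:

- $z_0$ has state $q$, and its stacks begin with $a_1$ and $a_2$;
- $S_1(t)\ge\rho-K$ for all $t\ge0$;
- $S_2(t)\ge\rho-K$ for all $t\le0$.

Fix $\varepsilon>0$. By ergodicity, $\nu(G\cap\sigma^{-n}G)\ge\nu(G)^2/2$ for infinitely many $n$. With probability tending to one, $S_1(n)\ge0$, $S_2(n)\le0$, and the trace of the first $n$ steps has $\mu$-measure at most $2^{-n(h-\varepsilon)}$. For infinitely many $n$, the runs in $G\cap\sigma^{-n}G$ with these three properties thus have at least
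$$\tfrac14\nu(G)^2\,2^{n(h-\varepsilon)}\tag{3}$$
different traces between times $0$ and $n$.

*These traces form a horseshoe.* Take one such run. Since it belongs to $G$, it never inspects the first stack below the initial word $a_1$. It replaces $a_1$ by a word of length $K+S_1(n)\ge K$. That word begins with $a_1$, because the run belongs to $\sigma^{-n}G$, so it has the form $a_1v$.

Membership in $\sigma^{-n}G$ also gives $S_2(t)-S_2(n)\ge\rho-K$ for $t\le n$. Hence the part of the second stack lying under the final word $a_2$ is never inspected between times $0$ and $n$. The initial word above that part has length $K-S_2(n)\ge K$ and begins with $a_2$, so it has the form $a_2u$.

Nothing else is inspected, and (2) follows. By (3), the rates of these horseshoes have limit superior at least $h-\varepsilon$. ∎

## 3. Results

We can now determine the entropies of VSs and of two related classes of machines.

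**Theorem 1.** *Fix $d\ge3$. For a real number $h\ge0$, the following are equivalent:*

1. *$h$ is upper semicomputable;*
2. *$h$ is the entropy of a VS;*
3. *$h$ is the entropy of a binary VS in which no substitution lengthens;*
4. *$h$ is the entropy of a two-tape TM;*
5. *$h$ is the entropy of an element of $dV$.*

*The systems can be constructed from an algorithm for a nonincreasing sequence of positive rationals converging to $h$. In each of the classes 2–5, no algorithm distinguishes entropy $0$ from entropy $1$, even under the promise that one of them holds.*

*Proof.* Each of 2–5 implies 1 by Lemma 1, and 3 implies 2. Conversely, every upper semicomputable $h\ge0$ is the limit of a computable nonincreasing sequence of positive rationals $h_i$.

*Versatile shifts.* Put $m=\lceil18h_0\rceil$ and $\theta_i=(m/h_i-18)/2$. This sequence is nonnegative and nondecreasing. Lemma 4 and Proposition 5 give a two-stack machine $M$ of entropy $h$ with no lengthening rule. Its binary encoding from Section 2.1.2 proves 3.

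*Two-tape machines.* Construct $M$ with entropy $2h$. Add a blank symbol that no rule of $M$ reads; this does not change its traces. Store each stack on a tape, with its top under the head and the rest to the left.

A rule is simulated in two steps. The first identifies the rule from the state and the scanned symbols. On a tape whose stack shrinks, it writes a blank and moves left. On a tape whose stack grows, it moves right. On any other tape it stays. The second step writes the symbols $v_i$ that are nonempty. It is defined only if each head that has just moved right scans a blank. Undefined transitions fix the configuration.

Every trace of $M$ is simulated when the tapes are blank to the right of the heads. Conversely, consider $2n$ transitions starting between two simulated rules. They are determined by the state and top symbols of $M$ at $n+1$ successive times, because every other symbol scanned is blank. Allowing for a bounded number of steps at either end, Lemma 1 and its proof give entropy $h(M)/2=h$.

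*The groups $dV$.* Construct $M$ with entropy $h$. Add a third stack on which every rule pushes its own name, as in Bennett (1973), and add $d-3$ unused stacks. The resulting machine $M'$ is reversible and has the same traces.

We complete $M'$ to a bijection by adding a direction of time, following Kari and Ollinger (2008). A configuration $(z,+)$ takes one step of $M'$ if a rule applies, and otherwise turns into $(z,-)$. A configuration $(z,-)$ undoes one rule of $M'$ if possible, and otherwise turns into $(z,+)$. The turns are described by finitely many rules, and the resulting map is bijective.

Between turns, a trace is a trace of $M'$ or the reversal of one. After two turns, the run repeatedly retraces the segment between them, so the rest of its trace is determined. The number of traces of length $n$ therefore lies between $p(n)$ and a constant times $\sum_{a+b\le n}p(a)p(b)$. The entropy is still $h$.

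Choose complete binary prefix codes for the stack alphabet and for the state set, and place the state code on top of the first stack. This conjugates the bijection to an element of $dV$.

*Undecidability.* Given a TM, let $h_i=1$ if it has not halted within $i$ steps, and $h_i=2^{-i}$ otherwise. The constructions give entropy $0$ if it halts and entropy $1$ if it does not. ∎

There are noncomputable upper semicomputable numbers, such as $1-\sum_{i\in H}2^{-i-1}$ for the halting set $H\subset\mathbb N$. Theorem 1 thus answers Jeandel's question on the entropy of two-tape TMs. The next theorem shows that both deletion and the loss of injectivity are needed to obtain such a number from a VS.

**Theorem 2.** *There is an algorithm that computes, to any given precision, the entropy of a two-stack machine that is reversible or has no shortening rule. In particular, this holds for injective VSs, for elements of $2V$, and for VSs in which no substitution shortens, including all GSs.*

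*Proof.* Lemma 1 provides computable upper bounds converging to $h(M)$. Enumerate the rates of the horseshoes, together with the lower bound $0$. By Proposition 6 their supremum is $h(M)$. Run both enumerations until an upper and a lower bound are within the requested precision. ∎

These results pass to the networks of Carmantini et al. (2017). There, a VS is mapped to an NDA by Gödel encoding, and the R-ANN reproduces the orbits of the NDA step by step. The activation pattern of its branch selection layer identifies the half-open cell of the NDA that contains the current point.

**Corollary 3.** *Consider the R-ANN of a binary VS of entropy $h$, with exact arithmetic and initial conditions ranging over $[0,1)^2$. Its branch selection layer has $2^{(h+o(1))n}$ activation sequences of length $n$. The exponents that occur are exactly the nonnegative upper semicomputable numbers.*

*Proof.* Gödel encoding is a bijection between $[0,1)^2$ and the dotted sequences with infinitely many zeros on each side. This set of sequences is forward invariant and meets every cylinder. On it, the cells of the NDA correspond to the contents of the window, and hence to the rules. The number of activation sequences is therefore $p(n)$. Apply Lemma 1 and Theorem 1. ∎

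### 3.1. Example 1: Positive Entropy from a Binary Counter

Removing the simulation and the delay leaves a machine with three states and six rules over $\{0,1\}$:
$$\mathsf s\,0\to\mathsf c\,1,\qquad \mathsf s\,1\to\mathsf c\,1,\qquad 1\,\mathsf c\to\mathsf c\,0,$$
$$0\,\mathsf c\to1\,\mathsf f,\qquad \mathsf f\,0\to0\,\mathsf f,\qquad \mathsf f\,1\to\mathsf s.$$
It is clocked with $B=\{0,1\}$ and $T(k)=2k+3$. Indeed, (C1) and (C2) are immediate, and there are $O(n)$ traces of length $n$ using neither of the first two rules. Hence $\tau=5$ and the entropy is $1/5$.

Suppose this machine had a horseshoe of positive rate. By (C3), one of its traces $w$ would use a rule with source state $\mathsf s$. All powers of $w$ are traces, so there would be arbitrarily many consecutive cycles of length at most $|w|$. This contradicts Lemma 2, since any $2^K$ consecutive cycles include a carry of length at least $K$.

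Thus every horseshoe has rate zero, and Proposition 6 can fail as soon as one shortening rule is allowed in an irreversible machine.

### 3.2. Example 2: A Transcendental Growth Rate on One Tape

The computable entropies of Theorem 2 need not be those of subshifts of finite type. Consider the following one-tape TM. Each entry gives the symbol written, the move and the new state.

| Symbol | State $\mathsf s$ | State $\mathsf l$ | State $\mathsf r$ |
|---|---|---|---|
| $a$ | $b$, left, $\mathsf l$ | $a$, left, $\mathsf l$ | $a$, right, $\mathsf r$ |
| $b$ | $b$, right, $\mathsf s$ | $b$, right, $\mathsf r$ | $a$, right, $\mathsf s$ |

Each state is entered from one direction only, by two transitions that write different symbols. The machine is therefore reversible.

**Proposition 7.** *Its entropy is $-\log\zeta$, where $\zeta\approx0.7053$ is the root in $(0,1)$ of $\sum_{\ell\ge1}\zeta^{\ell^2}=1$. The number $\zeta$ is transcendental.*

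*Proof.* We count sequences of pairs (state, scanned symbol). Such a sequence determines the trace of the associated stack machine up to its last step, so the growth rates agree.

Suppose the machine is in state $\mathsf s$ and scans an $a$ preceded by $ba^i$. It performs the *pass*
$$(\mathsf s,a)\,(\mathsf l,a)^i\,(\mathsf l,b)\,(\mathsf r,a)^i\,(\mathsf r,b),$$
which restores the tape and advances the head by one cell in $2i+3$ steps. Starting in state $\mathsf s$ on the first symbol of $ba^k$, it therefore crosses this block in
$$1+\sum_{i<k}(2i+3)=(k+1)^2$$
steps. The pair $(\mathsf s,b)$ occurs only at the first of these steps.

Let $c(n)$ be the number of ordered ways of writing $n$ as a sum of positive squares. Concatenating blocks gives at least $c(n)$ sequences of length $n$.

Conversely, cut a sequence at its first occurrence of $(\mathsf s,b)$. The part after the cut consists of complete blocks and a final partial block, the latter determined by its length. Before the cut, each pass is followed by the pass with $i$ increased by one. This part is therefore determined by its length, the first value of $i$, and the steps preceding the first pass. Those steps contain at most one run of $(\mathsf l,a)$ and one run of $(\mathsf r,a)$. Altogether there are at most a polynomial times $\max_{t\le n}c(t)$ sequences.

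Since
$$\sum_{n\ge0}c(n)z^n=\Big(1-\sum_{\ell\ge1}z^{\ell^2}\Big)^{-1}$$
has radius of convergence $\zeta$, the entropy is $-\log\zeta$.

For every algebraic $z$ with $0<|z|<1$, the theta value $\sum_{\ell\in\mathbb Z}z^{\ell^2}$ is transcendental. This consequence of Nesterenko's theorem is due to Duverney et al. (1996) and Bertrand (1997). At $z=\zeta$ the value is $3$, so $\zeta$ is not algebraic. ∎

The entropy of a one-dimensional subshift of finite type is the logarithm of an eigenvalue of an integer matrix. Proposition 7 therefore disproves the conjecture in Jeandel's preprint.

## 4. Discussion and Outlook

We have shown that the change of length allowed in a VS has a dynamical effect that Turing universality does not reveal. Some VSs have an entropy that is not a rational multiple of the entropy of any GS, since the former is noncomputable and the latter is computable.

The two proofs explain where the difference lies. Positive entropy requires one stack to be consumed at a positive rate. If the machine is reversible or never shortens, the other stack must then grow at a positive rate. The head leaves what it has written behind, and finite horseshoes account for all the entropy. A deleting machine can instead consume input while repeatedly returning to the same memory. Rare, long computations in that memory then set the rate at which the input is read.

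For network design, Theorem 2 gives two conditions that can be checked on the rule table. Under either of them, the variety of control sequences of the resulting R-ANN can be estimated to any precision. These statements concern exact arithmetic and all initial conditions. They do not describe noisy networks or a typical orbit.

Several questions remain. Our proof of Theorem 2 gives no explicit bound on the running time of the algorithm. We also do not know which computable numbers are entropies of GSs or of elements of $2V$, or whether these two sets coincide. Example 2 shows that neither set consists only of logarithms of algebraic numbers.
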